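\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\title{Reaching unbelievable marginal probabilities\\ in a bounded number of runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\vb}{{\boldsymbol{b}}}
\newcommand{\vp}{{\boldsymbol{p}}}
\newcommand{\vu}{{\boldsymbol{u}}}
\newcommand{\vv}{{\boldsymbol{v}}}
\newcommand{\vx}{{\boldsymbol{x}}}
\newcommand{\vm}{{\boldsymbol{m}}}
\newcommand{\vmu}{{\boldsymbol{\mu}}}
\newcommand{\vtheta}{{\boldsymbol{\theta}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AM}{\mathrm{AM}}
\newcommand{\GM}{\mathrm{GM}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
Some marginals lie beyond the reach of loopy belief propagation, whatever its parameters. Pitkow, Ahmadian and Miller named them `unbelievable' and proposed to recover them by averaging runs with different parameters. Their guarantee assumes that learning equilibrates, and it does not bound the number of runs. Here we bound that number independently of the size of the model. For every graphical model with degree $\Delta$, coupling strength $J$ per variable and arbitrary fields, the true marginals are \emph{exactly} the average of $(\Delta e^J)^{O(1)}$ runs on the same graph. Each run converges geometrically from any initial messages. For an arbitrary distribution, $O(\epsilon^{-2}\log\Delta)$ runs match every marginal to within $\epsilon$. For data smoothed with pseudocounts, an exact ensemble of bounded size can be learned in polynomial time. We then prove lower bounds for all ensembles of stable fixed points. They show that the first bound is optimal up to the constant in its exponent, and the second up to a constant factor.
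\end{abstract}

\section{Introduction}

Belief propagation (BP) estimates the marginals of a graphical model by passing local messages \cite{Pearl}. On a graph with loops it makes errors, and no choice of parameters can always remove them: many distributions have marginals that are not a stable fixed point of BP for any model on the graph \cite{PAM,HG}. Pitkow, Ahmadian and Miller \cite{PAM} proposed a remedy, \emph{ensemble} BP, which averages the beliefs of several models. They showed that the average is correct if their learning rule reaches equilibrium. They also suggested that BP might be corrected systematically, by replacing each model with an ensemble and running the algorithm a few times.

The value of this proposal depends on how many runs it takes. General convexity arguments give numbers that grow with the number $n$ of variables. Carath\'eodory's theorem gives an exact ensemble whose size is linear in the size of the model. Sampling gives error $\epsilon$ with $O(\epsilon^{-2}\log n)$ runs \cite{Althofer}. In this paper we prove that a number of runs independent of $n$ gives the exact marginals, on every graph of bounded degree and at every fixed positive temperature. No decay of correlations is assumed. We also determine how this number scales with the degree, the couplings and the accuracy.

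We are given variables $x_i$, $i\in V$, each with $q$ states, and a set of factors $\alpha\subseteq V$ with $2\le|\alpha|\le r$. Every variable belongs to at most $\Delta$ factors, where $\Delta\geq2$. A \emph{region} $S$ is a single variable or a factor. The goal is to reproduce the vector $\vp$ of marginals $p_S(\vx_S)$ of a target distribution $P$ on all regions. A model on this graph has the form
\be
Q_\vtheta(\vx)\propto\exp\Big(\sum_i\theta_i(x_i)+\sum_\alpha\theta_\alpha(\vx_\alpha)\Big)
\ee
with finite parameters. Its \emph{coupling strength} is
\be
J=\max_i\sum_{\alpha\ni i}\max_{\vx_\alpha}|\theta_\alpha(\vx_\alpha)|,
\ee
which does not involve the fields $\theta_i$. Unspecified constants depend only on $q$ and $r$.

Section \ref{sec:upper} constructs ensembles, first for arbitrary targets (Theorem \ref{thm:any}) and then for graphical models (Theorem \ref{thm:exact}, the main result). Section \ref{sec:lower} gives the lower bounds (Theorems \ref{thm:lowerany} and \ref{thm:lowerexact}).

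\section{Ensembles in Belief Propagation}
\label{sec:upper}

\subsection{Belief propagation}

We write messages as logarithms, defined up to additive constants. One parallel step of the sum-product algorithm is
\be
\label{eq:bp}
m_{\alpha\to i}(x_i)\leftarrow\log\sum_{\vx_{\alpha\setminus i}}\exp\Big(\theta_\alpha(\vx_\alpha)+\sum_{j\in\alpha\setminus i}m_{j\to\alpha}(x_j)\Big),
\qquad
m_{j\to\alpha}=\theta_j+\sum_{\beta\ni j,\ \beta\neq\alpha}m_{\beta\to j}.
\ee
At a fixed point the beliefs are $b_i\propto\exp(\theta_i+\sum_{\alpha\ni i}m_{\alpha\to i})$ and $b_\alpha\propto\exp(\theta_\alpha+\sum_{i\in\alpha}m_{i\to\alpha})$. They are \emph{locally consistent}: each table sums to one, and $b_i$ is a marginal of $b_\alpha$ for $i\in\alpha$. The oscillation of a function is its maximum minus its minimum. Let $\|\vm\|$ be the largest oscillation of any $m_{\alpha\to i}$.

\begin{definition}
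A model is `contractive' if the update (\ref{eq:bp}) is $\frac12$-Lipschitz in this norm. A fixed point is `weakly stable' if the Jacobian of the update has no real eigenvalue larger than one. An `ensemble' of size $k$ consists of $k$ models on the given graph, a weakly stable fixed point of each with beliefs $\vb^t$, and weights $\omega_t\ge0$ that sum to one. Its output is $\sum_t\omega_t\vb^t$.
\end{definition}

Our constructions use only contractive models, for which BP has one fixed point and gains a bit of precision at each step. Our lower bounds allow all weakly stable fixed points. These include every attracting fixed point of damped BP, because damping with step size $a\in(0,1]$ turns an eigenvalue $\lambda>1$ into $1+a(\lambda-1)>1$.

\subsection{Pseudo-moment matching with weak couplings}

Pseudo-moment matching \cite{WJW} places a fixed point at any positive, locally consistent $\vb$. That fixed point may be unstable \cite{PAM}. For nearly independent beliefs, a standard contraction argument \cite{IFW,MK} rules this out.

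\begin{lemma}
\label{lem:weak}
Let $\kappa=1/(4r\Delta)$. Suppose that $\vb$ is positive and locally consistent, and that
\be
\label{eq:weak}
\left|\frac{b_\alpha(\vx_\alpha)}{\prod_{i\in\alpha}b_i(x_i)}-1\right|\le\kappa\qquad\text{for all }\alpha,\ \vx_\alpha.
\ee
Then the model $\theta_i=\log b_i$, $\theta_\alpha=\log(b_\alpha/\prod_{i\in\alpha}b_i)$ is contractive and has beliefs $\vb$.
\end{lemma}
\begin{proof}
Substitution shows that $\vm=0$ is a fixed point with beliefs $\vb$. Now differentiate (\ref{eq:bp}) at arbitrary messages in a direction $\delta\vm$. The derivative of the new $m_{\alpha\to i}(x_i)$ is the expectation of $\sum_{j\in\alpha\setminus i}\delta m_{j\to\alpha}(x_j)$, a function of oscillation at most $r\Delta\|\delta\vm\|$. The expectation is under the distribution proportional to $e^{\theta_\alpha(x_i,\cdot)}\nu$, where the probability distribution $\nu\propto\prod_{j\in\alpha\setminus i}e^{m_{j\to\alpha}}$ does not depend on $x_i$. By (\ref{eq:weak}), this distribution is at least $(1-2\kappa)\nu$ for every $x_i$. So the derivative has oscillation at most $2\kappa r\Delta\|\delta\vm\|=\frac12\|\delta\vm\|$.
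\end{proof}

\subsection{Learning by patching}

We next approximate the target by a few configurations. A fixed number of independent samples will generally be wrong somewhere in a large graph. Resampling the bad places creates new errors along their boundaries, and on an expanding graph a boundary is as large as the set it encloses. The learning rule below controls both kinds of error together.

A \emph{test} $\ell_e$ is a function from configurations to $[-1,1]$ that has mean zero under $P$. It depends only on a nonempty set $S_e$ of at most $r$ variables.

\begin{theorem}
\label{thm:patch}
Let $P$ be any distribution on a product of $n$ finite sets, and take a finite family of tests such that each variable lies in at most $D$ of the sets $S_e$. For $0<\epsilon\le1$ and every integer $k\ge100\,r\,\epsilon^{-2}\log(6rD)$, there are configurations $\vx^1,\ldots,\vx^k$ with
\be
\frac1k\sum_{t=1}^k\ell_e(\vx^t)\le\epsilon\qquad\text{for every }e.
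\ee
If $P$ is given as a weighted list of configurations, they can be found deterministically with a number of arithmetic operations and test evaluations polynomial in $n,r,D,k$ and the length of the list.
\end{theorem}
\begin{proof}
Put $\lambda=\epsilon/(50r)$. For a positive vector $g$ indexed by $V$, let $\AM_e(g)$ and $\GM_e(g)$ be its arithmetic and geometric means over $S_e$.

\emph{Patched configurations.} Fix weights $w_e\ge0$. Say that $U\subseteq V$ \emph{cuts} $e$ if $S_e$ meets both $U$ and its complement. For $\xi\geq0$, call $\vx$ \emph{$\xi$-patched} if
\be
\label{eq:patched}
\sum_{e:\,S_e\subseteq U}w_e\ell_e(\vx)-2\sum_{e\text{ cut by }U}w_e\le\xi\qquad\text{for all }U\subseteq V.
\ee
Overwriting $\vx$ on $U$ with a sample from $P$ lowers $\sum_ew_e\ell_e(\vx)$, in expectation, by at least the left side. Hence any minimizer of this sum is $0$-patched.

Let $\vx$ be $\xi$-patched, let $g>0$, and let $g_e^+$ and $g_e^-$ be the maximum and minimum of $g$ on $S_e$. Integrating (\ref{eq:patched}) over the level sets $U=\{i:g_i>s\}$, $0<s<\max g$, gives
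\[
\sum_ew_e\ell_e(\vx)\,g_e^-\le2\sum_ew_e(g_e^+-g_e^-)+\xi\max g.
\]
Since $g_e^-\le\GM_e(g)\le g_e^+$ and $|\ell_e|\le1$,
\be
\label{eq:coarea}
\sum_ew_e\ell_e(\vx)\GM_e(g)\le3\sum_ew_e(g_e^+-g_e^-)+\xi\max g.
\ee
Put $\delta_e=\sqrt{g_e^+}-\sqrt{g_e^-}$. Replacing the two extreme entries by their geometric mean preserves $\GM_e$ and lowers the sum of the entries by $\delta_e^2$. So $\AM_e-\GM_e\ge\delta_e^2/r$. Using $\lambda\le1/(6r)$,
\[
3\lambda(g_e^+-g_e^-)\le3\lambda\delta_e^2+6\lambda\delta_e\sqrt{\GM_e}\le\frac{\delta_e^2}{r}+18r\lambda^2\GM_e\le\AM_e-\GM_e+18r\lambda^2\GM_e.
\]
Together with (\ref{eq:coarea}), this gives for every $g>0$
\be
\label{eq:key}
\sum_ew_e\big(1+\lambda\ell_e(\vx)-18r\lambda^2\big)\GM_e(g)\le\sum_ew_e\AM_e(g)+\xi\max g.
\ee

\emph{A cost function.} For positive numbers $a_e$ and a positive probability vector $\psi$ on $V$, define
\be
F_a(\psi)=\sum_ea_e\GM_e(\psi)+\frac1n\sum_i\log(n\psi_i),\qquad\Phi(a)=\max_\psi F_a(\psi).
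\ee
The function $F_a$ is concave, and the logarithms keep its maximum in the interior of the simplex. The logarithmic term is nonpositive by Jensen's inequality, and $\sum_e\GM_e(\psi)\le D$. So $\Phi\le D$ when all $a_e=1$. Taking $\psi$ to be the average of the uniform distributions on $V$ and on $S_e$ gives $\Phi(a)\ge a_e/(2r)-\log2$. Consequently
\be
\label{eq:abound}
\Phi(a)\le D+1\quad\text{implies}\quad a_e\le6rD\ \text{ for every }e.
\ee

\emph{The learning rule.} Start from $a_e=1$. In round $t$, let $\varphi$ maximize $F_a$ and set $w_e=a_e\GM_e(\varphi)$. Choose a $\xi$-patched configuration $\vx^t$ for these weights, and update
\be
\label{eq:rule}
a_e'=a_e\big(1+\lambda\ell_e(\vx^t)-18r\lambda^2\big).
\ee
For any $\psi$, apply (\ref{eq:key}) with $g_i=\psi_i/\varphi_i$ and use $\log g_i\le g_i-1$. The result is
\be
\label{eq:tangent}
F_{a'}(\psi)\le\Big[\sum_ew_e\AM_e(g)+\frac1n\sum_i\big(\log(n\varphi_i)+g_i-1\big)\Big]+\frac{\xi}{\min_i\varphi_i}.
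\ee
The bracket equals the tangent plane $F_a(\varphi)+\nabla F_a(\varphi)\cdot(\psi-\varphi)$. Since $\varphi$ is an interior maximum, this plane has the constant value $\Phi(a)$ on the simplex. With $\xi=0$ we obtain $\Phi(a')\le\Phi(a)$.

After $k$ rounds, (\ref{eq:abound}) therefore gives $\sum_t\log(1+z_t)\le\log(6rD)$, where $z_t=\lambda\ell_e(\vx^t)-18r\lambda^2$. Here $|z_t|\le1.4\lambda<\frac12$, so $\log(1+z_t)\ge z_t-z_t^2\ge\lambda\ell_e(\vx^t)-20r\lambda^2$. Thus
\[
\frac1k\sum_t\ell_e(\vx^t)\le\frac{\log(6rD)}{\lambda k}+20r\lambda\le0.9\,\epsilon.
\]

\emph{Running time.} By (\ref{eq:abound}), we may let $\Phi$ rise by $1/k$ in each round. Then $\sum_ew_e\le6rD^2$ throughout. The maximizer of $F_a$ satisfies the Lagrange condition
\[
\sum_{e:\,i\in S_e}\frac{w_e}{|S_e|}+\frac1n=\Big(1+\sum_ew_e\Big)\varphi_i,
\]
so its entries are at least $\varphi_0=1/(7rD^2n)$. On the part of the simplex where all entries are at least $\varphi_0$, the function $F_a$ is $\frac1n$-strongly concave and has a polynomially bounded Hessian. Projected gradient ascent therefore finds, in polynomially many steps, a point $\varphi$ in this part whose tangent plane is at most $\Phi(a)+1/(2k)$ on the whole simplex. Inequality (\ref{eq:tangent}) holds for this $\varphi$ too, so it suffices to take $\xi=\varphi_0/(2k)$.

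To find a $\xi$-patched configuration, start from any $\vx$. The left side of (\ref{eq:patched}) equals
\[
\sum_e(2+\ell_e(\vx))\,w_e\,\one[S_e\subseteq U]-\sum_e2w_e\,\one[S_e\cap U\ne\emptyset].
\]
Maximizing it over $U$ is a maximum closure problem, solved by one minimum cut \cite{Picard}. If the maximum exceeds $\xi$, overwrite $\vx$ on $U$ with the best configuration in the list. This lowers $\sum_ew_e\ell_e(\vx)$ by more than $\xi$, which can happen at most $12rD^2/\xi$ times.
\end{proof}

The quantities $\log a_e$ accumulate the mismatch with the target, as the parameters do in Bethe wake-sleep learning \cite{PAM} and in herding \cite{Welling}. Rule (\ref{eq:rule}) is a multiplicative weights update \cite{AHK}. Its usual cost function $\sum_ea_e$ starts at the number of tests, and that is the source of the usual factor $\log n$. Our $\Phi$ is instead a regularized spectral radius of the weighted hypergraph \cite{CD}, and it starts at no more than the degree. The integration over level sets is borrowed from proofs of Cheeger's inequality \cite{HLW}, and the overwriting step resembles a fusion move \cite{LRRB}.

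\subsection{Matching arbitrary marginals}

Let $\vu$ be the marginals of the uniform distribution.

\begin{theorem}
\label{thm:any}
Let $\vp$ be the marginals of any distribution, and let $0<\epsilon,\gamma<1$.
\begin{enumerate}
\item[(a)] Some ensemble of $O(\epsilon^{-2}\log\Delta)$ contractive models matches every entry of $\vp$ to within $\epsilon$.
\item[(b)] Some ensemble of $O(\gamma^{-2}\Delta^2\log\Delta)$ contractive models has output exactly $(1-\gamma)\vp+\gamma\vu$.
\end{enumerate}
If $\vp$ comes from a data set, both ensembles can be learned from the data in time polynomial in the size of the input and $1/\epsilon$ or $1/\gamma$.
\end{theorem}
\begin{proof}
(a) Use the tests $\pm(\one[\vx_S=z]-p_S(z))$ for all regions $S$ and states $z$, so that $D\le4\Delta q^r$. Apply Theorem \ref{thm:patch} with accuracy $\epsilon/2$. Replace each $\vx^t$ by the product distribution that resamples each coordinate uniformly with probability $\epsilon/(2r)$. This changes each marginal by at most $\epsilon/2$. Lemma \ref{lem:weak} applies to these positive product distributions.

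(b) Let $\hat\vp$ be the output from (a), and put $\vb=\vu+\frac{1-\gamma}{\gamma}(\vp-\hat\vp)$. This is an affine combination of locally consistent vectors, so it is locally consistent. Each entry is within a factor $1\pm\epsilon q^r/\gamma$ of the same entry of $\vu$. Hence $\vb$ is positive and satisfies (\ref{eq:weak}) when $\epsilon$ is a small constant times $\gamma/\Delta$. Add its model to the ensemble with weight $\gamma$. The output becomes $(1-\gamma)\hat\vp+\gamma\vb=(1-\gamma)\vp+\gamma\vu$.
\end{proof}

Part (b) covers empirical marginals smoothed with pseudocounts of total weight $\gamma$. It also covers every point in the relative interior of the marginal polytope, with $\gamma$ measuring the distance to the boundary.

\subsection{Exact ensemble belief propagation}

The marginals of a graphical model can be arbitrarily close to that boundary, because its fields are unrestricted. We therefore need small \emph{relative} errors, even on very rare events. We get them by patching together product distributions in place of configurations.

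\begin{theorem}
\label{thm:exact}
There is a constant $C=C(q,r)$ with the following property. For every model $Q_\vtheta$ of degree at most $\Delta$ and coupling strength $J$, with true marginals $\vp$, there are $k\le(\Delta e^J)^C$ contractive models on the same graph whose beliefs satisfy
\be
\frac1k\sum_{t=1}^k\vb^t=\vp.
\ee
\end{theorem}
\begin{proof}
Let $\pi_i\propto e^{\theta_i}$ be the distribution given by the field alone. For single-variable distributions $y_i$ we write $y_S=\prod_{i\in S}y_i$, and likewise $\pi_S$. Inequalities between tables are entrywise.

\emph{Decoupling.} We introduce auxiliary variables in the manner of \cite{ES,ZD}. For each state $z$ of a factor $\alpha$, define
\[
\chi_z(\vx_\alpha)=\prod_{i\in\alpha}\big(1+\one[x_i=z_i]\big).
\]
The $q\times q$ matrix with entries $1+\one[x=z]$ is invertible, so the $\chi_z$ form a basis for functions of $\vx_\alpha$. Their sum is constant. After adding a constant to $\theta_\alpha$, which leaves $Q_\vtheta$ unchanged, we can therefore write $\theta_\alpha=\sum_zc_{\alpha z}\chi_z$ with $c_{\alpha z}\ge0$. Each $c_{\alpha z}$ is at most a constant times the original $\max|\theta_\alpha|$.

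Draw $\vx$ from $Q_\vtheta$. Given $\vx$, draw independent Poisson variables $N_{\alpha z}$ with means $c_{\alpha z}\chi_z(\vx_\alpha)$. The Poisson normalizations cancel the interactions, so the joint distribution is proportional to
\[
\prod_i\pi_i(x_i)\prod_{\alpha,z}\frac{(c_{\alpha z}\chi_z(\vx_\alpha))^{N_{\alpha z}}}{N_{\alpha z}!}.
\]
Given the counts, the $x_i$ are thus independent. Let $y_i$ be their conditional distributions, and let $N_i=\sum_{\alpha\ni i}\sum_zN_{\alpha z}$. Then
\be
p_S=\E\,y_S,\qquad2^{-N_i}\pi_i\le y_i\le2^{N_i}\pi_i.
\ee
Given $\vx$, the count $N_i$ is Poisson with mean $O(J)$. Hence $\E\,2^{(4r+2)N_i}\le e^{C_1J}$ for a constant $C_1$.

\emph{Truncation.} With $\kappa$ as in Lemma \ref{lem:weak}, set
\be
L=\frac{12r^2e^{C_1J}}{\kappa},\qquad\epsilon=\frac{\kappa}{12rL^{3r+1}}.
\ee
Let $\tilde y_i=y_i$ if $2^{N_i}\le L$, and $\tilde y_i=\pi_i$ otherwise. Then $\tilde y_i$ takes finitely many values, all between $\pi_i/L$ and $L\pi_i$. For a region $S$ let $Y=\max_{i\in S}2^{N_i}$. The tables $y_S$ and $\tilde y_S$ lie between $0$ and $Y^r\pi_S$, and they agree unless $Y>L$. Therefore
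\[
|\E\,\tilde y_S-p_S|\le\frac{\E\,Y^{4r+2}}{L^{3r+2}}\,\pi_S\le\frac{re^{C_1J}}{L^{3r+2}}\,\pi_S=\epsilon\,\pi_S.
\]

\emph{Patching.} Regard $(\tilde y_i)_{i\in V}$ as a random configuration, whose $i$th coordinate ranges over the possible values of $\tilde y_i$. For each region $S$ and state $z$, the functions
\[
\pm\frac{\tilde y_S(z)-\E\,\tilde y_S(z)}{L^r\pi_S(z)}
\]
lie in $[-1,1]$ on this whole product space. They are tests with $D\le4\Delta q^r$. Theorem \ref{thm:patch} gives product distributions $y^1,\ldots,y^k$, with $k=O(\epsilon^{-2}\log\Delta)\le(\Delta e^J)^C$, such that
\be
\pi_i/L\le y_i^t\le L\pi_i,\qquad|\hat p_S-p_S|\le2\epsilon L^r\pi_S,\qquad\text{where }\hat p_S=\frac1k\sum_ty_S^t.
\ee

\emph{Exact correction.} First correct the single-variable marginals by setting $b_i^t=y_i^t+p_i-\hat p_i$. These tables sum to one and average to $p_i$. Each is within a factor $1\pm\tau$ of $y_i^t$, where $\tau=2\epsilon L^{r+1}\le1/(2r)$. It follows that
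\[
\Big|\prod_{i\in\alpha}b_i^t-y_\alpha^t\Big|\le2r\tau L^r\pi_\alpha,\qquad\prod_{i\in\alpha}b_i^t\ge\tfrac12L^{-r}\pi_\alpha.
\]
Next correct the factors by setting
\be
b_\alpha^t=\prod_{i\in\alpha}b_i^t+R_\alpha,\qquad R_\alpha=p_\alpha-\frac1k\sum_{t'}\prod_{i\in\alpha}b_i^{t'}.
\ee
These tables average to $p_\alpha$. Every single-variable marginal of $R_\alpha$ vanishes, so each $\vb^t$ is locally consistent. Finally $|R_\alpha|\le(2\epsilon+2r\tau)L^r\pi_\alpha\le3r\tau L^r\pi_\alpha$, which gives
\[
\frac{|R_\alpha|}{\prod_{i\in\alpha}b_i^t}\le6r\tau L^{2r}=\kappa.
\]
By Lemma \ref{lem:weak}, each $\vb^t$ is the vector of beliefs of a contractive model.
\end{proof}

Thus the mapping from a model to an ensemble envisaged in \cite{PAM} always exists. For fixed $\Delta$ and $J$, the whole ensemble costs a constant factor more to store and iterate than the original model.

\section{Lower bounds}
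\label{sec:lower}

The models above are weakly coupled. One might expect strongly coupled fixed points, which express correlations within a single run, to allow much smaller ensembles. In the worst case they do not. We show this for binary variables $x_i\in\{-1,+1\}$ with pairwise factors on a simple graph.

\subsection{Stability beyond the Bethe Hessian}

At a fixed point, let $\mu_i$ and $\sigma_i>0$ be the mean and standard deviation of $x_i$ under $b_i$. Let $c_{ij}$ be the correlation coefficient under $b_{ij}$. The next lemma is a form of the relation between the Bethe Hessian and linearized BP found by Watanabe and Fukumizu \cite{WF}. The Hessian corresponds to $u=1$, but we will need smaller $u$.

\begin{lemma}
\label{lem:stable}
At a weakly stable fixed point, for all $0\le u<1$ and $f\in\mathbb{R}^V$,
\be
H_u(f)=\sum_if_i^2+\sum_{(ij)}\frac{u^2c_{ij}^2(f_i^2+f_j^2)-2uc_{ij}f_if_j}{1-u^2c_{ij}^2}\ge0.
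\ee
\end{lemma}
\begin{proof}
Write the message from edge $(ij)$ to $j$ as $h_{i\to j}x_j$. For a neighbor $l\ne j$ of $i$, the derivative of the updated $h_{i\to j}$ with respect to $h_{l\to i}$ is
\[
\tfrac12\big(\E_{b_{ij}}[x_i\mid x_j=1]-\E_{b_{ij}}[x_i\mid x_j=-1]\big)=c_{ij}\sigma_i/\sigma_j.
\]
In the coordinates $z_{i\to j}=\sigma_j\,\delta h_{i\to j}$, the Jacobian is therefore $z_{i\to j}\leftarrow c_{ij}\sum_{l\ne j}z_{l\to i}$.

Since $H_0$ is positive definite, a failure of the lemma would make some $H_u$ with $0<u<1$ singular. Take a null vector $f\ne0$ and put
\[
z_{i\to j}=\frac{uc_{ij}(f_i-uc_{ij}f_j)}{1-u^2c_{ij}^2}.
\]
The null vector equations read $\sum_lz_{l\to i}=f_i$, so $z\ne0$. Direct substitution gives $uc_{ij}(f_i-z_{j\to i})=z_{i\to j}$. Hence $z$ is an eigenvector of the Jacobian with eigenvalue $1/u>1$, a contradiction.
\end{proof}

Our examples replace single bits by expander graphs, as in \cite{PY}. For $d\ge256$, a \emph{cloud} is a $d$-regular induced subgraph whose adjacency eigenvalues, apart from the top one, have absolute value at most $2\sqrt d$. By Friedman's theorem \cite{Friedman}, for each $d$ such graphs exist with any sufficiently large even number of vertices. Write $\langle\cdot\rangle$ for an average over the vertices or edges of a cloud. The spectral gap gives
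\be
\label{eq:poincare}
\langle f_i^2\rangle-\langle f_i\rangle^2\le\langle(f_i-f_j)^2\rangle.
\ee
The expander mixing lemma \cite{HLW} gives a second fact: if a set contains at least half of a cloud, then all but a fraction $8/d$ of the cloud's vertices have a neighbor in that set.

If an ensemble makes neighboring spins in a cloud nearly agree, then its runs must nearly freeze the cloud.

\begin{lemma}
\label{lem:freeze}
Let $A$ be a cloud in which each vertex has at most one edge leaving $A$. Suppose the output of an ensemble gives $x_i\ne x_j$ probability at most $\eta$ on every edge of $A$. Then there are signs $s_A^t$ such that the numbers
\[
g_i=\sum_t\omega_t\,b_i^t(-s_A^t),\qquad i\in A,
\]
satisfy $\langle g_i\rangle\le6\eta$. Moreover $g_i\le13\eta$ for all but a fraction $8/d$ of the vertices.
\end{lemma}
\begin{proof}
Fix one run, and let $\delta_{ij}=b_{ij}(x_i\ne x_j)$. Apply Lemma \ref{lem:stable} with $u=\frac12$, taking $f=\sigma$ on $A$ and $f=0$ elsewhere. An edge leaving $A$ at $i$ contributes at most $\sigma_i^2/3$. On an edge inside $A$, the variance of $x_i-x_j$ is at most $4\delta_{ij}$, so $c_{ij}\sigma_i\sigma_j\ge\frac12(\sigma_i^2+\sigma_j^2)-2\delta_{ij}$. Such an edge therefore contributes at most $-\frac14(\sigma_i^2+\sigma_j^2)+\frac83\delta_{ij}$. Summing gives
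\[
\Big(\frac d4-\frac43\Big)\langle\sigma_i^2\rangle\le\frac{4d}3\langle\delta_{ij}\rangle,\qquad\text{so}\qquad\langle\sigma_i^2\rangle\le8\langle\delta_{ij}\rangle.
\]
We also have $\mu_i^2=1-\sigma_i^2$ and $(\mu_i-\mu_j)^2\le4\delta_{ij}$. By (\ref{eq:poincare}), $|\langle\mu_i\rangle|\ge\langle\mu_i\rangle^2\ge1-12\langle\delta_{ij}\rangle$. Let $s_A$ be the sign of $\langle\mu_i\rangle$, chosen arbitrarily if this is zero. Then $\langle b_i(-s_A)\rangle\le6\langle\delta_{ij}\rangle$, and averaging over runs gives $\langle g_i\rangle\le6\eta$.

By Markov's inequality, $g_i\le12\eta$ on at least half of $A$. Local consistency gives $|g_i-g_j|\le\eta$ on each edge of $A$. The last claim now follows from the mixing property.
\end{proof}

Define the overlap of two such clouds by $K_{AA'}=\sum_t\omega_ts_A^ts_{A'}^t$. If an edge joins $i\in A$ to $j\in A'$, a union bound within each $b_{ij}^t$ gives
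\be
\label{eq:overlap}
\Big|K_{AA'}-\sum_t\omega_t\,\E_{b_{ij}^t}[x_ix_j]\Big|\le2(g_i+g_j).
\ee

\subsection{Arbitrary targets}

We now use an encoding argument, in the spirit of the lower bound of Larsen and Nelson for dimension reduction \cite{LN}.

\begin{theorem}
\label{thm:lowerany}
For every $\Delta\ge257$ and $0<\epsilon\le10^{-3}$ there are a graph of degree $\Delta$ and a target such that every ensemble matching all its marginals to within $\epsilon$ has size $\Omega(\epsilon^{-2}\log\Delta)$.
\end{theorem}
\begin{proof}
Let $d=\Delta-1$ and $M=\lfloor d/64\rfloor\ge4$. Let $T$ be the largest odd integer not exceeding $10^{-5}\epsilon^{-2}$. Take independent fair signs $X_{la}$ for $1\le l\le T$ and $1\le a\le M$. For each word $w\in\{1,\ldots,M\}^T$, let $Y_w$ be the majority of $X_{1w_1},\ldots,X_{Tw_T}$. Then
\[
\E\,Y_wX_{la}=\rho\,\one[a=w_l],\qquad\rho=2^{1-T}\binom{T-1}{(T-1)/2}\ge\frac1{\sqrt{2T}}>216\,\epsilon.
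\]
Give each $X_{la}$ and each $Y_w$ its own cloud. In the target, all spins of a cloud equal the corresponding sign. Join each cloud $w$ to each cloud $(l,a)$ by $R$ edges, in such a way that every vertex meets exactly one of these edges. The clouds then have sizes $RTM$ and $RM^T$, so they exist when $R$ is large and even.

Take an ensemble of size $k$ with error at most $\epsilon$. Lemma \ref{lem:freeze} applies with $\eta=2\epsilon$. All but a fraction $16/d$ of the edges between clouds have $g\le26\epsilon$ at both ends. By (\ref{eq:overlap}), all but a fraction $16/d$ of the pairs $(w,(l,a))$ therefore satisfy
\[
\big|K_{w,(l,a)}-\rho\,\one[a=w_l]\big|\le104\epsilon+4\epsilon<\rho/2.
\]
Choose $w$ uniformly at random, and estimate $w_l$ by the $a$ that maximizes $K_{w,(l,a)}$. The probability of error, averaged over $l$, is at most $16M/d\le\frac14$. These estimates depend on $w$ only through the $k$ bits $s_w^1,\ldots,s_w^k$. Fano's inequality, applied to each $w_l$, gives
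\[
k\ge T\log_2M-T\big(1+\tfrac14\log_2M\big)\ge\tfrac14T\log_2M.\qedhere
\]
\end{proof}

So Theorem \ref{thm:any}(a) is optimal jointly in $\epsilon$ and $\Delta$. Mixing this target with the uniform distribution at weight $\gamma=\epsilon$ moves each marginal by at most $\epsilon$. Hence the factor $\gamma^{-2}$ in Theorem \ref{thm:any}(b) is optimal as well.

\subsection{Ising models}

\begin{theorem}
\label{thm:lowerexact}
There are constants $c,J_0>0$ with the following property. For all $\Delta\ge257$ and $J\ge J_0$, some Ising model with nonnegative couplings, no fields, degree at most $\Delta$ and coupling strength $J$ has marginals that are not the output of any ensemble of size less than $c\max(e^{J/2},\Delta^{1/2})$.
\end{theorem}
\begin{proof}
Take $M$ clouds of degree $d=256$. Put $\theta_{ij}=(J/d)x_ix_j$ inside clouds, and $\theta_{ij}=0$ on all edges between them. The clouds are then independent, and every spin has mean zero.

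We bound the probability of $x_i\ne x_j$ on a cloud edge by a Peierls argument. In this event, $i$ or $j$ lies in a connected component $U$ of equal spins that occupies at most half of the cloud. By (\ref{eq:poincare}), at least $d|U|/4$ cloud edges leave $U$. Flipping $U$ shows that it is such a component with probability at most $e^{-J|U|/2}$. At most $d^{2m}$ connected sets of size $m$ contain a given vertex. For $J_0$ large enough, the probability is therefore at most
\[
2\sum_{m\ge1}\big(d^2e^{-J/2}\big)^m\le\eta:=4d^2e^{-J/2}\le\tfrac18.
\]
We use two arrangements of the edges between clouds. In each, consider an exact ensemble of size $k$.

\emph{Dependence on $J$.} Take $M\ge1/\eta$ large and odd. Give each cloud $M-1$ vertices, and join every pair of clouds by one edge, using each vertex once. By Lemma \ref{lem:freeze} and (\ref{eq:overlap}), the off-diagonal entries of the $M\times M$ matrix $K$ have mean absolute value at most $24\eta$. This matrix is symmetric, has rank at most $k$, and has entries in $[-1,1]$ with ones on the diagonal. Thus
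\[
k\ge\frac{(\operatorname{tr}K)^2}{\operatorname{tr}K^2}\ge\frac{M^2}{M+24\eta M^2}\ge\frac1{25\eta}=\Omega(e^{J/2}).
\]

\emph{Dependence on $\Delta$.} Give each cloud $N$ vertices, where $8\sqrt\Delta<N=O(\sqrt\Delta)$, and let $M=\lfloor(\Delta+1)/N\rfloor$. We may assume $M\geq1$, since otherwise $\Delta$ is bounded. Join all pairs of vertices by edges, with zero coupling on the added ones. Each run now defines a full symmetric matrix $\Sigma^t$ of believed variances and covariances.

Apply Lemma \ref{lem:stable} with $u=\Delta^{-1/2}$. Both $u^2c_{ij}^2/(1-u^2c_{ij}^2)$ and $|c_{ij}/(1-u^2c_{ij}^2)-c_{ij}|$ are at most $2/\Delta$. Hence $2\sum_{(ij)}c_{ij}f_if_j\le(3\sqrt\Delta+2)|f|^2$. Taking $f_i=\sigma_iv_i$ gives $\vv^\top\Sigma^t\vv\le4\sqrt\Delta\,|\vv|^2$ for every $\vv$.

If $k<M$, some $\vv\ne0$ is constant on each cloud and orthogonal to all $k$ mean vectors $\vmu^t$. Since the ensemble is exact,
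\[
\E(\vv\cdot\vx)^2=\sum_t\omega_t\,\vv^\top\Sigma^t\vv\le4\sqrt\Delta\,|\vv|^2.
\]
But (\ref{eq:poincare}), applied to the original $d$-regular graphs, gives $\E\langle x_i\rangle^2\ge1-4\eta\ge\frac12$ in each cloud. So $\E(\vv\cdot\vx)^2\ge\frac12N|\vv|^2$, a contradiction. Hence $k\ge M=\Omega(\sqrt\Delta)$.
\end{proof}

In this range of $\Delta$ and $J$, the worst-case size of an exact ensemble therefore lies between $c(\Delta e^J)^{1/4}$ and $(\Delta e^J)^C$.

\section{Discussion}

Several earlier results express marginals as averages. Heinemann and Globerson \cite{HG} showed that at the optimum of the Bethe likelihood, the target lies in the convex hull of the global minima of the Bethe free energy. That argument gives neither a size-independent count nor convergence of BP. Approximate Carath\'eodory theorems \cite{Althofer,MPVW} need no dependence on $n$ to control an average error, but they pay a factor $\log n$ to control every coordinate. Coja-Oghlan and Perkins \cite{CP} approximate any distribution by boundedly many product distributions in the cut metric, and decompose Gibbs measures on random graphs into approximate BP fixed points. Their guarantees concern typical variables or neighborhoods, whereas Theorem \ref{thm:exact} is an identity at every factor of every graph. Whether the degree can replace the number of points has also been studied for metric embeddings \cite{SS,JT}.

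The members of our ensembles need not be phases of the target. They are patchworks, and their average reproduces only the chosen marginals, not the joint distribution. Theorem \ref{thm:patch} shows that the seams can be spread out well enough to leave every factor accurate.

These results do not make inference easy. Computing an ensemble from $\vtheta$ alone would yield the marginals, which are hard to approximate even for bounded $\Delta$ and $J$ \cite{SlySun}. The efficient algorithm of Theorem \ref{thm:any} learns from data, which is the setting of \cite{PAM}. The size bound in Theorem \ref{thm:exact} is uniform over fields, but the ensemble itself changes when new evidence changes the fields.

Our constants are large, and the best exponents of $\Delta$ and $e^J$ remain open. The lower bounds concern parallel updates with uniform damping, and other schedules may stabilize other fixed points. We have also not shown that Bethe wake-sleep learning itself equilibrates. It would be useful to know whether a rule as local as that one can find ensembles of bounded size.

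\end{document}
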